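# A Finite Induction for the Reach-avoid Supermartingale Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Reach-avoid supermartingales (RASMs) certify that a stochastic control system reaches a target region without entering an unsafe one. Žikelić, Lechner, Verma, Chatterjee and Henzinger showed that a multiplicative RASM guarantees this with probability at least $1-\gamma^N/\lambda$ over an infinite time horizon. We prove their theorem in a few lines by induction on the exponent. The induction starts at a *negative* exponent, where the bound is trivial, and each step applies the expected decrease condition once. The proof uses no martingale theory, no stopping time, no termination argument and no passage to the limit. It also shows that the same probability is guaranteed within an explicit finite deadline.

## 1 Introduction

Neural network policies can solve difficult control tasks, but their use in safety-critical systems calls for formal guarantees. One way to obtain these is to learn a certificate along with the policy. A verifier checks local conditions on the certificate, and a soundness theorem turns them into a statement about infinite trajectories. Every guarantee produced in this way rests on the soundness theorem, so its proof should be easy to audit.

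For reach-avoid tasks, such certificates are provided by RASMs [1]. A RASM is at most $1$ on initial states, is at least $\lambda$ on unsafe states, and decreases in expectation. The main theorem of Žikelić et al. [2, Theorem 2] considers decrease by a factor $\gamma<1$. It bounds the failure probability by $\gamma^N/\lambda$, where $N$ is a lower bound on the number of steps the certificate needs to climb from $1$ to $\lambda$. This bound underlies their compositional learning algorithm CLAPS.

A trajectory can fail by becoming unsafe or by wandering forever, and the two proofs known to us [2, 3] treat these possibilities separately. They build a stopped process from the certificate, show that it stops almost surely, and then bound the probability that it stops at a high value.

In this work we estimate the total failure probability $q$ directly. For a RASM $V$, we show that
$$\lambda\, q\le\gamma^n\, V$$
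at all states that are at least $n$ steps away from level $\lambda$. This statement makes sense for every integer $n$. It is trivial when $n$ is very negative, and one step of the dynamics takes it from $n-1$ to $n$.

**Contributions** This note contains two results:

1. We give a short, self-contained proof of the bound of [2] at full strength (Theorem 1).
2. We show that the same induction gives the bound with a finite deadline (Theorem 2).

For completeness, Section 5 also derives the compositional guarantee of [2] from the bound.

## 2 Related Work

**Martingale proofs** Stochastic barrier functions bound the probability of unsafe behavior through the maximal inequality for nonnegative supermartingales [4]. RASMs add reachability, with the bound $1-1/\lambda$ in [1] and the bound $1-\gamma^N/\lambda$ in [2]. The observation that the climb to level $\lambda$ takes $N$ steps, each worth a factor $\gamma$, is due to [2], and we use it too. Abate, Debauche, Giacobbe and Roy [3, Theorem 2] recently extended the bound to switched systems and allowed $N$ to be any almost-sure lower bound on the duration of the climb. Their proof also uses a stopped supermartingale.

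**Dynamic programming proofs** The one-step recursion for reach-avoid probabilities is classical [5], and proving certificates sound by comparison with it is an established method. Laurenti and Lahijanian [6] do this for safety. Chen, Li and Yin [7] treat finite-horizon safety and reach-avoidance by induction on time, including multiplicative decrease. Infinite-horizon reach-avoid certificates are derived from the recursion in [8, 9]. Cao et al. [10] convert multiplicative RASMs into certificates of this kind, with the bound $1-1/\lambda$. Our proof belongs to this family. What we add is the induction hypothesis, which yields both the factor $\gamma^N$ and the infinite-horizon conclusion in finitely many steps.

**Contraction and drift** For negative exponents, our induction is a form of the familiar contraction argument in a weighted supremum norm [11]. The logarithmic part of the deadline in Theorem 2 is the usual time scale of multiplicative drift, as in Doerr and Goldberg [12].

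None of these results is assumed in our proofs.

## 3 Preliminaries

We use the model of [2]. Under a policy $\pi:\mathcal X\to\mathcal U$, the state evolves in $\mathcal X$ by
$$\mathbf x_{t+1}=f(\mathbf x_t,\pi(\mathbf x_t),\omega_t),$$
where the disturbances $\omega_0,\omega_1,\ldots\in\mathcal W$ are independent with common distribution $d$. A *trajectory* is a state sequence generated by some sequence of disturbances. We write $\mathbb P_{\mathbf x}$ for the law of the trajectory with $\mathbf x_0=\mathbf x$. We abbreviate a *successor* $f(\mathbf x,\pi(\mathbf x),\omega)$ of $\mathbf x$ by $\mathbf x'$, and write $\mathbb E$ for the expectation over $\omega\sim d$.

**Assumptions** The spaces $\mathcal X,\mathcal U,\mathcal W$ are Borel subsets of Euclidean spaces. The maps $f,\pi$ and the initial, target and unsafe sets $\mathcal X_0,\mathcal X_T,\mathcal X_U\subseteq\mathcal X$ are Borel measurable. The compactness and continuity assumptions of [2] are not needed.

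**Reach-avoid specifications** A trajectory satisfies $\mathrm{ReachAvoid}(\mathcal X_T,\mathcal X_U)$ if, for some $t\ge0$, we have $\mathbf x_t\in\mathcal X_T$ and $\mathbf x_0,\ldots,\mathbf x_t\notin\mathcal X_U$. The *failure probability*
$$q(\mathbf x)=1-\mathbb P_{\mathbf x}\big[\mathrm{ReachAvoid}(\mathcal X_T,\mathcal X_U)\big]$$
satisfies
$$
q(\mathbf x)=0\quad\text{if }\mathbf x\in\mathcal X_T\setminus\mathcal X_U,
\qquad\quad
q(\mathbf x)=\mathbb E[q(\mathbf x')]\quad\text{if }\mathbf x\notin\mathcal X_T\cup\mathcal X_U. \tag{1}
$$
In the first case the specification holds at time $0$. In the second, it holds for $\mathbf x_0,\mathbf x_1,\ldots$ exactly when it holds for $\mathbf x_1,\mathbf x_2,\ldots$, and we average over $\omega_0$. Fubini's theorem justifies this averaging and the measurability of $q$.

**Problem Statement** Given a certificate for $\pi$, we want an upper bound on $q$ over $\mathcal X_0$.

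## 4 Inductive Bound for Probabilistic Reach-avoidance

We first recall the certificates and the theorem of [2]. We then explain the induction and state the stronger result that it gives.

**Prior work – multiplicative RASMs** The following definition is from [2], with continuity relaxed to measurability.

**Definition 1** (Multiplicative RASMs). Fix $\gamma\in(0,1)$, $\delta>0$ and $\lambda>1$. A *$(\gamma,\delta,\lambda)$-multiplicative RASM* is a Borel function $V:\mathcal X\to[0,\infty)$ with the following properties:

1. *Strict positivity.* $V\ge\delta$ outside $\mathcal X_T$.
2. *Initial condition.* $V\le1$ on $\mathcal X_0$.
3. *Safety condition.* $V\ge\lambda$ on $\mathcal X_U$.
4. *Expected decrease.* $\mathbb E[V(\mathbf x')]\le\gamma V(\mathbf x)$ whenever $\mathbf x\notin\mathcal X_T$ and $V(\mathbf x)\le\lambda$.

**Theorem 1** ([2, Theorem 2]; proof in Appendix A). *Let $V$ be a $(\gamma,\delta,\lambda)$-multiplicative RASM and let $L_V,\Delta>0$. Assume that $V$ is $L_V$-Lipschitz for $\|\cdot\|_1$ and that $\|\mathbf x-\mathbf x'\|_1\le\Delta$ for all states and disturbances. Put $N=\lfloor(\lambda-1)/(L_V\Delta)\rfloor$. Then every $\mathbf x_0\in\mathcal X_0$ satisfies*
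$$\mathbb P_{\mathbf x_0}\big[\mathrm{ReachAvoid}(\mathcal X_T,\mathcal X_U)\big]\ \ge\ 1-\frac{\gamma^N}{\lambda}.$$

**Induction on the exponent** At a non-target state below level $\lambda$, averaging over one step preserves $q$ and shrinks $V$ by a factor $\gamma$. Any bound of $q$ by a multiple of $V$ at the successors therefore improves by a factor $\gamma$ at the state itself. Strict positivity supplies a crude multiple to start from. The only obstacle to improving it forever is the set $\{V\ge\lambda\}$, and the initial states are at least $N$ steps away from it.

**Bound with a deadline** A finite induction examines only finitely many steps of the system, so it proves a finite-horizon statement as well. Let $\mathrm{ReachAvoid}^{\le h}$ denote the specification with the added requirement $t\le h$. Following [3], we also replace the Lipschitz hypothesis by an almost-sure bound on the duration of the climb.

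**Theorem 2** (Proof in Appendix B). *Let $V$ be a $(\gamma,\delta,\lambda)$-multiplicative RASM and let $\mathbf x\in\mathcal X$. Let $m,n\ge0$ be integers such that $\gamma^m\lambda\le\delta$ and such that, $\mathbb P_{\mathbf x}$-almost surely, $V(\mathbf x_t)<\lambda$ for all $0\le t<n$. Then*
$$\mathbb P_{\mathbf x}\big[\mathrm{ReachAvoid}^{\le n+m}(\mathcal X_T,\mathcal X_U)\big]\ \ge\ 1-\frac{\gamma^n\,V(\mathbf x)}{\lambda}.$$

In particular, the probability in Theorem 1 is already guaranteed by time $N+m$. The choice $n=0$ is always allowed, and gives $1-1/\lambda$ on $\mathcal X_0$ with no assumption on the step size.

**Remark 1** (Comparison with the martingale proof). The proof in [2, Appendix D] constructs two processes $X_t$ and $Y_t$ and checks by cases that each is a supermartingale. It excludes endless wandering by the supermartingale convergence theorem and a conversion to additive RASMs. It then applies the maximal inequality.

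That route can be shortened by working only with $\gamma^{-t}V(\mathbf x_t)$, stopped at the target or at level $\lambda$. Three tasks still remain: verifying the supermartingale property, deducing a bound on the probability of ever reaching level $\lambda$, and proving that the process stops almost surely. Our proof needs none of them. Its only probabilistic ingredients are (1) and the linearity and monotonicity of expectation.

The induction also avoids a small error in the arXiv version of [2]. There, $Y_t$ is frozen at its value one step *before* $V$ reaches $\lambda$. A trajectory that reaches this level before the target then has $\sup_tX_t=\lambda$ but $\sup_t\gamma^tY_t<\lambda$, so the first equality in the final display of that proof can fail. Freezing $Y_t$ one step later repairs it.

## 5 Compositional Guarantees

CLAPS translates a logical specification into a graph of reach-avoid tasks, following [13], and composes policies along a path in that graph. Such a path consists of Borel regions $B_0=\mathcal X_0,B_1,\ldots,B_k$ and Borel unsafe sets $U_1,\ldots,U_k$. Its $j$-th task is $\mathrm{ReachAvoid}(B_j,U_j)$, started in $B_{j-1}$. Given policies $\pi_1,\ldots,\pi_k$, the *composed policy* runs $\pi_j$ until task $j$ is completed and then moves on to the next task.

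**Theorem 3** (After [2, Theorem 3]; proof in Appendix C). *Suppose that each $\pi_j$ has a RASM for task $j$ to which Theorem 1 applies, and let $p_j$ be the resulting lower bound. From every state of $\mathcal X_0$, the composed policy completes all $k$ tasks with probability at least $p_1\cdots p_k$.*

CLAPS returns a policy only if this product meets the requested threshold, so Theorem 3 is the probabilistic content of its correctness theorem. The argument for this step is that of [2], and we claim no novelty for it.

## 6 Concluding Remarks

We proved the bound $1-\gamma^N/\lambda$ for multiplicative RASMs by a single finite induction. Starting at a negative exponent removes the need to treat reachability and safety separately, and it gives a deadline at no extra cost. The argument concerns soundness only. It does not address when a RASM exists or can be learned, and the bound need not be tight for a given system.

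# Appendix

## A Proof of Theorem 1

*Proof.* For $n\in\mathbb Z$, let $S_n$ be the set of states from which every trajectory has $V(\mathbf x_t)<\lambda$ for all $0\le t<n$. Thus $S_n=\mathcal X$ for $n\le0$, and every successor of a state in $S_n$ lies in $S_{n-1}$. Choose an integer $m\ge0$ with $\gamma^{-m}\delta\ge\lambda$. We show by induction on $n\ge-m$ that
$$\lambda\,q(\mathbf x)\le\gamma^n\,V(\mathbf x)\qquad\text{for all }\mathbf x\in S_n. \tag{2}$$

Let $\mathbf x\in S_n$.

1. If $V(\mathbf x)\ge\lambda$, then $n\le0$ by the definition of $S_n$. The right side of (2) is then at least $\lambda$, so (2) holds.

2. If $V(\mathbf x)<\lambda$ and $\mathbf x\in\mathcal X_T$, then $\mathbf x\notin\mathcal X_U$ by the Safety condition, so $q(\mathbf x)=0$ and (2) holds.

3. If $V(\mathbf x)<\lambda$ and $\mathbf x\notin\mathcal X_T$, then again $\mathbf x\notin\mathcal X_U$. For $n=-m$, the right side of (2) is at least $\gamma^{-m}\delta\ge\lambda$ by Strict positivity. For $n>-m$, equation (1), the induction hypothesis and Expected decrease give
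$$\lambda\,q(\mathbf x)=\mathbb E[\lambda\,q(\mathbf x')]\le\gamma^{n-1}\,\mathbb E[V(\mathbf x')]\le\gamma^n\,V(\mathbf x).$$

This proves (2). Now let $\mathbf x_0\in\mathcal X_0$. We have $V(\mathbf x_0)\le1$, and each step raises $V$ by at most $L_V\Delta$. Hence $V(\mathbf x_t)\le1+tL_V\Delta<\lambda$ for $0\le t<N$. So $\mathbf x_0\in S_N$, and (2) gives $q(\mathbf x_0)\le\gamma^N/\lambda$. ∎

## B Proof of Theorem 2

*Proof.* Let $q_h(\mathbf x)$ be the probability of violating $\mathrm{ReachAvoid}^{\le h}(\mathcal X_T,\mathcal X_U)$ from $\mathbf x$. As in (1), $q_h$ vanishes on $\mathcal X_T\setminus\mathcal X_U$ for $h\ge0$, and $q_h(\mathbf x)=\mathbb E[q_{h-1}(\mathbf x')]$ for $h\ge1$ and $\mathbf x\notin\mathcal X_T\cup\mathcal X_U$.

Define $S_n$ as in Appendix A, with "almost every trajectory" in place of "every trajectory". By Fubini's theorem, $\mathbf x\in S_n$ implies $\mathbf x'\in S_{n-1}$ almost surely. We show by induction on $n\ge-m$ that $\lambda q_{n+m}\le\gamma^nV$ on $S_n$.

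Cases 1 and 2 of Appendix A, and case 3 with $n=-m$, use only that $q$ is at most $1$ and vanishes on $\mathcal X_T\setminus\mathcal X_U$. They therefore apply to $q_{n+m}$ unchanged. In case 3 with $n>-m$, we have
$$\lambda\,q_{n+m}(\mathbf x)=\mathbb E[\lambda\,q_{n-1+m}(\mathbf x')]\le\gamma^{n-1}\,\mathbb E[V(\mathbf x')]\le\gamma^n\,V(\mathbf x).$$
This completes the induction. ∎

## C Proof of Theorem 3

*Proof.* Fix an initial state and let $\mathbb P$ be the law under the composed policy. Put $T_0=0$. Let $T_j$ be the time at which task $j$ is completed, with $T_j=\infty$ if this task or an earlier one is never completed.

The event $\{T_{j-1}=t\}$ and the state $\mathbf x_t$ are determined by $\omega_0,\ldots,\omega_{t-1}$, and $\mathbf x_t\in B_{j-1}$ on this event. The later disturbances are independent of these and have the same law as the original sequence. Theorem 1 for $\pi_j$ therefore gives
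$$\mathbb P[T_{j-1}=t,\ T_j<\infty]\ \ge\ p_j\,\mathbb P[T_{j-1}=t].$$
Summing over $t$ yields $\mathbb P[T_j<\infty]\ge p_j\,\mathbb P[T_{j-1}<\infty]$. Hence $\mathbb P[T_k<\infty]\ge p_1\cdots p_k$. ∎
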